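# One lift-and-project cut against a branch-and-cut tree: sharp bounds for set covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut from a simplex tableau is derived from $n$ constraints, whereas a lift-and-project cut from a general disjunction may use many more. We determine what this number is worth for set covering problems with $m$ rows and $n$ columns. We consider branch-and-cut in the original variables, where each step is an arbitrary valid inference from at most $K$ inequalities and branches on at most $K$ halfspaces.

Let $K=\lfloor m^\kappa\rfloor$, where $0<\kappa<1$ and $1/\kappa$ is not an integer. Let $m$ be large and $n$ at most a sufficiently small power of $m$. Then one lift-and-project cut with at most $K$ terms proves a bound within the factor $\lceil 1/\kappa\rceil$ of the optimum, and on some instances of size polynomial in $n$ every smaller constant factor requires $2^{\Omega(n)}$ nodes. In particular, arbitrarily large constant gaps survive exponentially many cuts from corner polyhedra. For almost all 0/1 matrices with $n\le m\le n^{O(1)}$, one cut proves the fraction $\log K/\log m-o(1)$ of the optimum, and exceeding $\log K/\log m$ by a constant takes $n^{\Theta(\log n)}$ nodes.

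**Keywords** Disjunctive programming, Lift-and-project cuts, Corner polyhedra, Branch-and-cut, Set covering.

## 1 Introduction

We study the set covering problem

$$(SC)\qquad \mathrm{OPT}=\min\{\mathbb 1x \mid Ax\ge \mathbb 1,\ x\in\{0,1\}^n\},$$

where $A$ is an $m\times n$ matrix with 0/1 entries and no zero row. Its LP relaxation has the feasible region $P=\{x\in[0,1]^n\mid Ax\ge \mathbb 1\}$.

There are two standard sources of cuts for such a relaxation: the simplex tableau, and the Cut Generating Linear Program of a disjunction. For split disjunctions they give the same cuts, by the results of Balas and Perregaard [4] and of Andersen et al. [2]. Kis [18] extended the tableau method to general two-term disjunctions, and showed that lift-and-project cuts can then be strictly stronger than the disjunctive cuts from all the bases. Balas and Kis [3] characterized the exceptional cuts for arbitrary disjunctions, and Balas and Serra [5] found such cuts on benchmark instances. What distinguishes these cuts is that the constraints from which they are derived do not fit into one basis.

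These results compare single rounds of cuts from one disjunction. An algorithm can change the disjunction, strengthen its cuts, derive cuts from earlier cuts, and branch. One may therefore hope that many steps with few constraints each can replace one step with many. The following model lets us ask whether this is so, without committing to a particular family of cuts.

**Definition 1** *Let $K\ge2$ be an integer. Take a finite rooted tree whose edges are labeled by linear inequalities in $x$ with real coefficients. Let $P_v$ be the set of points of $P$ that satisfy the labels on the path from the root to node $v$. We call it a* $K$-local tree proving the bound $\beta$ *if the following hold at every node $v$.*

- *Node $v$ has at most $K$ children.*
- *There are at most $K$ inequalities valid for $P_v$, the* premises *of $v$, such that every $x\in\{0,1\}^n$ with $\mathbb 1x<\beta$ that satisfies the premises also satisfies the label of some edge from $v$ to a child.*

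Such a tree certifies that $\mathrm{OPT}\ge\beta$. A node with one child adds a cut, a node with several children branches, and a leaf is fathomed. There is no charge for finding or verifying a step. Branching on general two-term disjunctions and adding lift-and-project cuts from them gives a 2-local tree. If we also allow every inequality valid for a corner polyhedron [13] of a current relaxation, the tree is $n$-local.

Inferences of this kind are called semantic in proof complexity, see Filmus et al. [9] and Hrubeš and Pudlák [16]. Exponential lower bounds on the length of infeasibility proofs were given by Pudlák [20] for Chvátal–Gomory cuts, by Dash [7] for split cuts, and in [10], [15] for random formulas. Gläser and Pfetsch [12] obtained bounds of the form $2^{n^{\Omega(1)}}$ for branching on general splits. Sheshadri [22] treated semidefinite Lovász–Schrijver cuts together with arbitrary inferences from two premises. For set covering, Alekhnovich et al. [1] showed that large gaps survive many rounds of the Lovász–Schrijver procedure, which is a statement about rank and not about size. Our subject is the sharp dependence on $K$ of the bound that a small tree can prove.

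**Main results.** In the worst case, the provable bound jumps at the values $K\approx m^{1/g}$, $g=1,2,\dots$

- If $K>nm^{1/g}+1$, then on every instance one lift-and-project cut from a disjunction with at most $K$ terms proves $\mathrm{OPT}/g$ (Theorem 1).
- If $K\le m^{1/g-\delta}$, then on suitable instances, with $m$ a large constant power of $n$, every $K$-local tree proving $\mathrm{OPT}/(g+1-\delta)$ has $2^{\Omega(n)}$ nodes (Theorem 3).

Hence the best constant ratio for $K=\lfloor m^\kappa\rfloor$ is $\lceil1/\kappa\rceil$, provided that $1/\kappa$ is not an integer and $n$ is at most a small power of $m$ (Corollary 1). In this range, subexponential amounts of recursion and branching do not improve on the guarantee of a single cut. For example, steps with $m^{0.99}$ premises can leave a gap of almost 2, and tableau cuts can leave any constant gap (Corollary 2).

On random instances the dependence on $\log K$ is linear. One cut proves about the fraction $\log K/\log m$ of the optimum. Above this threshold, apart from an explicit error term, we determine the least size of a tree up to a constant factor in the exponent (Theorem 4). For uniformly random matrices, it follows that tableau cuts and general two-term branching need superpolynomially many nodes once $m$ exceeds $n$ by a suitable polylogarithmic factor (Corollary 3).

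**The structure of the paper.** Section 2 places the usual cuts within Definition 1, and Section 3 shows what one cut achieves. Section 4 gives a general lower bound for local trees. We apply it to worst-case instances in Section 5 and to random instances in Section 6.

**Notation and terminology.** Row $i$ of $A$ is $A_i$. We identify a 0/1 vector $x$ with a set of columns, which *covers* row $i$ if $A_ix\ge1$ and *misses* it otherwise. For a set $J$ of rows, $\mathrm{OPT}(J)$ is the least number of columns covering $J$. The *defining inequalities* of $P_v$ are the rows of $Ax\ge\mathbb 1$, the bounds $0\le x_j\le1$, and the labels above $v$.

We use the estimate $\sum_{j\le u}\binom nj\le(en/u)^u$ for real $0<u\le n$. We also use the Chernoff bounds: a binomial variable with mean $M$ exceeds $(1+\eta)M$, where $0<\eta\le1$, with probability at most $e^{-\eta^2M/3}$, and is below $M/2$ with probability at most $e^{-M/8}$.

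## 2 Preliminaries

In this section we count the premises of the standard operations. Branching on at most $K$ halfspaces that cover $\{0,1\}^n$ needs none. Fathoming a node by its LP bound, or by infeasibility, needs the single premise $\mathbb 1x\ge\beta$.

### 2.1 Cuts from the simplex tableau

A basis of the linear program at node $v$, feasible or not, is given by $n$ linearly independent defining inequalities whose slacks are nonbasic. We call an inequality a *tableau cut* if it holds at every 0/1 point that satisfies these $n$ inequalities. A tableau cut thus has $n$ premises.

This class contains every inequality valid for the corner polyhedron of the basis. In particular, it contains the Gomory mixed-integer cuts and the cuts obtained by applying any cut-generating function for the corner relaxation to any number of tableau rows. It also contains the intersection cuts from all convex sets with no 0/1 point in their interior, such as the disjunctive cuts (16) of [18] for disjunctions that cover $\{0,1\}^n$.

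### 2.2 Lift-and-project cuts

Let $\bigvee_{k=1}^K(D^kx\ge d^k)$ be a disjunction satisfied by all 0/1 points, where each term may consist of several inequalities. A *lift-and-project cut* from it at node $v$ is an inequality valid for each of the sets $\{x\in P_v\mid D^kx\ge d^k\}$.

By a *Lovász–Schrijver cut* [19] we mean an affine inequality $\ell(x)\ge0$ of the following kind. On $\{0,1\}^n$, the function $\ell$ equals a sum of squares of affine functions plus a nonnegative combination of products $\ell_1\ell_2$, where $\ell_1,\ell_2$ are affine and nonnegative on $P_v$.

**Proposition 1** *A lift-and-project cut from a disjunction with $K$ terms needs at most $K$ premises. For $n\ge2$, a Lovász–Schrijver cut needs at most $2n^2$.*

**Proof** By Farkas' lemma, for each $k$ there is one nonnegative combination of the defining inequalities of $P_v$ which, together with $D^kx\ge d^k$, implies the cut or is infeasible. Take these $K$ combinations as premises.

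The functions of degree at most two on $\{0,1\}^n$ form a space of dimension at most $n^2$. By Carathéodory's theorem, a Lovász–Schrijver cut needs at most $n^2$ products. Take their factors as premises. □

## 3 The bound given by one lift-and-project cut

**Proposition 2** *For every set $J$ of rows, $\mathbb 1x\ge\mathrm{OPT}(J)$ is a lift-and-project cut for $P$ from a disjunction with $|J|+1$ terms.*

**Proof** Every 0/1 point satisfies

$$\big(\mathbb 1x\ge\mathrm{OPT}(J)\big)\ \vee\ \bigvee_{i\in J}\big(A_ix\le0\big),$$

and only the first term meets $P$. □

A good set $J$ exists by the sampling argument of Clarkson [6]. In the context of set covering, this technique is known as element sampling [8].

**Theorem 1** *Let $g\ge1$ be an integer and let $K>nm^{1/g}+1$. For every instance of $(SC)$, some lift-and-project cut from a disjunction with at most $K$ terms raises the LP bound to at least $\mathrm{OPT}/g$.*

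**Proof** Put $k=K-1$, and let $\beta$ be the maximum of $\mathrm{OPT}(J)$ over $|J|\le k$. By Proposition 2, it suffices to show that $\mathrm{OPT}\le g\beta$.

Let $M$ be a nonempty set of rows, and draw $k$ of them independently and uniformly. A set of columns that misses more than $(n/k)|M|$ rows of $M$ covers the sample with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some sample is covered by no such set. An optimal cover of this sample has at most $\beta$ columns and misses at most $(n/k)|M|$ rows of $M$.

Apply this step repeatedly to the rows not yet covered. After $g$ steps at most $m(n/k)^g<1$ rows remain. □

## 4 A lower bound on the size of local trees

Divide the columns into two groups, and write $x=(y,z)$ accordingly. Let $Y$ and $Z$ be sets of 0/1 vectors on the two groups, with probability distributions $\mu$ and $\nu$. Let $U_i\subseteq Y$ and $V_i\subseteq Z$ consist of the vectors that miss row $i$. Thus $(y,z)$ violates row $i$ exactly when it lies in the *rectangle* $U_i\times V_i$. For a set $J$ of rows, put $U_J=\bigcap_{i\in J}U_i$ and $V_J=\bigcap_{i\in J}V_i$.

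**Theorem 2** *Suppose that $\mathbb 1x<\beta$ for all $x\in Y\times Z$. Let $W\ge1$ be an integer, and let $E>0$ and $C\ge1$ satisfy*

$$W\nu(V_i)<1/2\qquad\text{for every row } i,\tag{1}$$

$$(2KW)^W\mu(U_J)\le e^{-E}\quad\text{and}\quad W^W\nu(V_J)\le e^{-E}\qquad\text{whenever }|J|=W,\tag{2}$$

$$\ln|Z|\le CE\quad\text{and}\quad 6Kn\le e^{E/2}.\tag{3}$$

*Then the number $S$ of nodes of any $K$-local tree proving $\beta$ satisfies*

$$\ln S\ge \frac{E}{4\log_2(48C)}.$$

Only the first inequality of (2) contains $K$. We can therefore spend almost all of the budget $\beta$ on the first group of columns. This asymmetry is what makes the later results sharp.

### 4.1 From trees to sequences of staircases

For $T\subseteq Y\times Z$, write $T(y)=\{z\mid(y,z)\in T\}$ and $T(z)=\{y\mid (y,z)\in T\}$. We call $T$ a *staircase* if the sets $T(y)$ form a chain under inclusion. Equivalently, the sets $T(z)$ form a chain. These are the combinatorial triangles of [11], see also [16].

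If $f$ and $f'$ map $Y$ and $Z$ into a linearly ordered set, then $\{f(y)>f'(z)\}$ and $\{f(y)\ge f'(z)\}$ are staircases. In particular, the pairs that violate a linear inequality form a staircase, its *violation set*, and so do the pairs that satisfy it.

A *derivation* is a sequence of staircases, each contained in the union of at most $2K$ sets that are rectangles $U_i\times V_i$ or earlier members of the sequence.

The next lemma builds on an idea of Gläser and Pfetsch [12]: a branching is simulated by a binary search that repeatedly uses the smaller subtree. We search over positions in $Z$ instead of right-hand sides, so nested searches become shorter. This gives a binomial count, of the kind familiar from parity games [17].

**Lemma 1** *Suppose that $\mathbb 1x<\beta$ on $Y\times Z$, and let $L$ be an integer with $|Z|<2^L$. If a $K$-local tree with $S$ nodes proves $\beta$, then $Y\times Z$ has a derivation of length at most*

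$$3KnS\binom{L+h}{h},\qquad h=\lfloor\log_2S\rfloor.$$

**Proof** We first arrange that all premises are defining inequalities. By Farkas' lemma and Carathéodory's theorem, each premise of $v$ is implied by a nonnegative combination of at most $n+1$ defining inequalities of $P_v$. Insert above $v$ a path labeled by the partial sums of this combination, and replace the premise by the last sum. Each new node has at most two premises. The resulting tree has at most $(1+K(n+1))S\le3KnS$ nodes and at most $S$ leaves.

At every inner node, choose a child with the largest number of leaves in its subtree and call it *heavy*. The other children are *light*. A path from the root contains at most $h$ light nodes.

A *frame* is a pair of maps $f,f'$ from $Y,Z$ into a linearly ordered set. It determines the sets

$$B=\{(y,z)\mid f(y)>f'(z)\},\qquad D=\{(y,z)\mid f(y)=f'(z)\}.$$

We say that the frame has *level* $\ell\ge1$ if $|D(y)|<2^\ell$ for all $y$. If $H$ is the violation set of a linear inequality, then $B\cup(D\cap H)$ is a staircase, because it is defined by a lexicographic comparison.

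Call a set *available* if it is empty, is one of the rectangles $U_i\times V_i$, or has already been placed in the derivation. We describe a recursive procedure whose input is a node $v$ and a frame of level $\ell$ satisfying:

$(*)$ $B$ is available, and for the violation set $H$ of each defining inequality of $P_v$, the set $D\cap H$ is contained in one available set.

The procedure makes $B\cup D$ available.

*Leaves.* If $v$ is a leaf, every pair violates one of its premises. So $B\cup D$ is contained in the union of at most $K+1$ available sets, and we append it.

*Light children.* Let $w$ be a light child of $v$, and let $G$ be the set of pairs satisfying the label of the edge $vw$. We make $B\cup(D\cap G)$ available.

Any two of the sets $D(y)$ are equal or disjoint. Order each of them so that all sections of $G$ meet it in initial segments. This is possible because those sections form a chain. Let $\psi(z)$ be the position of $z$, counted from 0, and put $\psi(z)=0$ if $z$ lies in no $D(y)$. Let $\varphi(y)=|D(y)\cap G(y)|$. Both functions take values in $\{0,\dots,2^\ell-1\}$, and for $(y,z)\in D$,

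$$(y,z)\in G\iff\varphi(y)>\psi(z).$$

Let $b_j(p)$ be the binary digit of weight $2^{j-1}$ of an integer $p$. For $j=1,\dots,\ell$, define a frame with lexicographically ordered values by

$$f_j(y)=\big(f(y),\ \lfloor\varphi(y)/2^j\rfloor,\ b_j(\varphi(y))\big),$$

$$f'_j(z)=\big(f'(z),\ \lfloor\psi(z)/2^j\rfloor,\ b_j(\psi(z))+1\big).$$

The third coordinate of $f_j$ never exceeds that of $f_j'$. Hence the two sets of this frame are

$$B_j=B\cup\{(y,z)\in D\mid\lfloor\varphi(y)/2^j\rfloor>\lfloor\psi(z)/2^j\rfloor\},$$

$$D_j=\{(y,z)\in D\mid\lfloor\varphi(y)/2^j\rfloor=\lfloor\psi(z)/2^j\rfloor,\ b_j(\varphi(y))=1,\ b_j(\psi(z))=0\}.$$

With $B_0=B\cup(D\cap G)$, we have

$$B_\ell=B,\qquad B_j\cup D_j=B_{j-1},\qquad D_j\subseteq D\cap G,\qquad |D_j(y)|\le2^{j-1}.$$

In particular, frame $j$ has level $j$. Call the procedure at $w$ with the frames $j=\ell,\ell-1,\dots,1$, in this order. Condition $(*)$ holds each time. Indeed, $B_j$ is either $B$ or the result of the previous call. The inequalities inherited from $v$ satisfy $(*)$ since $D_j\subseteq D$, and the new label is violated nowhere on $D_j$. After the last call, $B_0$ is available.

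*The heavy child.* Suppose all light children have been treated, and let $H$ be the violation set of the label leading to the heavy child. A pair in $D\cap H$ violates a premise of $v$ or satisfies the label of a light child. So the staircase $B\cup(D\cap H)$ is contained in the union of at most $1+K+(K-1)=2K$ available sets, and we append it. Now $(*)$ holds at the heavy child for the original frame and level, and one call there makes $B\cup D$ available.

Start at the root with $f$ and $f'$ equal to the same constant. Then $B=\emptyset$, $D=Y\times Z$, the level is $L$, and $(*)$ holds. Apart from its recursive calls, each call appends exactly one set. If the path to $v$ contains $p\le h$ light nodes, the calls at $v$ correspond to the sequences $L\ge j_1\ge\dots\ge j_p\ge1$. Their number is $\binom{L+p-1}{p}\le\binom{L+h}{h}$. □

### 4.2 The length of a derivation

We use the bottleneck counting of Haken and Cook [14], in the form given by Sokolov [23]; see also [21]. The order of the two deletions in Lemma 3 confines the factor $K$ to one side.

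Fix $Y'\subseteq Y$, $Z'\subseteq Z$ and a staircase $T$. The *width* of $y\in Y'$ in $T$ is the least number of rectangles $U_i\times V_i$ covering $T\cap(\{y\}\times Z')$. The width of $z\in Z'$ is defined in the same way from $T\cap(Y'\times\{z\})$. Widths do not increase when $Y'$ and $Z'$ shrink.

**Lemma 2** *Suppose that every $z\in Z'$ has width at most $w$ in $T$. Then the $y\in Y'$ of width at least $W$ lie in the union of at most $w^W$ sets $U_J$ with $|J|=W$. The same holds with the two sides exchanged.*

**Proof** We grow a tree of row sets, starting from $J=\emptyset$. Suppose that $|J|<W$ and that $Z'\setminus\bigcup_{i\in J}V_i$ is nonempty. Choose in this set an element $z_J$ with largest section $T(z_J)$, and take a minimum cover of $T\cap(Y'\times\{z_J\})$. Each row $i$ of this cover has $z_J\in V_i$, so $i\notin J$. The children of $J$ are the sets $J\cup\{i\}$ for these rows. At most $w^W$ sets appear at depth $W$.

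Let $y$ have width at least $W$, and suppose that $y\in U_J$ for a set $J$ of the tree with $|J|<W$. Some pair $(y,z)\in T$ with $z\in Z'$ is not covered by the rectangles of $J$. As $y\in U_J$, this $z$ lies outside $\bigcup_{i\in J}V_i$. Hence $z_J$ exists, and $y\in T(z)\subseteq T(z_J)$. It follows that $y\in U_{J\cup\{i\}}$ for a child of $J$. By induction, $y$ reaches depth $W$. □

**Lemma 3** *Under (1) and (2), every derivation of $Y\times Z$ has length at least $e^E/2$.*

**Proof** Start with $Y'=Y$ and $Z'=Z$, and process the staircases in order. We maintain that every $z\in Z'$ has width at most $W$ in every processed staircase. This also holds for the rectangles.

In the next staircase $T$, every $z\in Z'$ then has width at most $2KW$. First delete from $Y'$ the elements of width at least $W$ in $T$. By Lemma 2 and (2), their measure is at most $e^{-E}$. All remaining $y$ have width less than $W$. Then delete from $Z'$ the elements of width at least $W$ in $T$. By Lemma 2, now with $w=W$, their measure is also at most $e^{-E}$.

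If the derivation has fewer than $e^E/2$ members, then at the end $\mu(Y')>1/2$ and $\nu(Z')>1/2$. A remaining $y$ has width less than $W$ in $Y\times Z$. So fewer than $W$ of the sets $V_i$ cover $Z'$, contrary to (1). □

**Proof of Theorem 2** Let $L=\lfloor\log_2|Z|\rfloor+1$. By (3), $E\ge1$ and $L\le3CE$. Lemmas 1 and 3, together with (3), give

$$S\binom{L+h}{h}\ge e^{E/2}.$$

For $\xi=1/(12C)$ we have $\binom{L+h}{h}\xi^h\le(1+\xi)^{L+h}\le e^{E/4}2^h$. Therefore

$$e^{E/4}\le S(24C)^h\le S^{\log_2(48C)}.\qquad\square$$

## 5 Instances on which one cut is best possible

**Theorem 3** *Let $g\ge1$ be an integer and $0<\delta<1/g$. There are constants $a,c>0$ and, for infinitely many $n$, an instance of $(SC)$ with $n^{1/\delta}\le m\le n^a$ that has the following property. For $2\le K\le m^{1/g-\delta}$, every $K$-local tree proving the bound $\mathrm{OPT}/(g+1-\delta)$ has at least $2^{cn}$ nodes.*

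In the construction, the first group of columns consists of blocks. One random column from each block misses a given row with probability well below $1/K$. Nevertheless, a set of columns too small to have $g+1$ members in almost every block cannot be a cover.

**Proof** *Parameters.* Choose constants in the following order.

- Let $0<\eta\le\delta/(2g+2)$, with $1/\eta$ an integer.
- Let $N\ge2g+2$ be an integer with $(2g/\eta)N^{-\delta/2}\le1/e$, and put $Q=2N^g/\eta$.
- Let $0<\alpha<1$ satisfy $2\alpha^\eta\le Q^{-3}$.

For a large multiple $t$ of $1/\eta$, put

$$n=2Nt,\qquad r=\lceil(4N/\eta)\ln t\rceil,\qquad m=nQ^r,\qquad W=\lfloor\alpha t/r\rfloor.$$

Then $m$ is polynomial in $n$. Since $Q^r\ge e^r\ge t^{4N/\eta}$, we also have $n^{1/\delta}\le m\le Q^{2r}$ for large $t$.

*The matrix.* The first group consists of $t$ blocks of $N$ columns each. The second group has $Nt$ columns. The rows are generated independently. Row $i$ draws $r$ blocks and $r$ columns of the second group, all independently and uniformly, with repetition. For each distinct drawn block $b$, it also draws a uniformly random set $O_{i,b}$ of $g$ columns of $b$. The row has ones in the columns $b\setminus O_{i,b}$ of its drawn blocks and in its drawn columns of the second group. Its other entries are zero.

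*The optimum.* Fix a set $I$ of at most $(g+1)(1-\eta)t$ columns. At least $\eta t$ blocks contain at most $g$ members of $I$. A row draws only such blocks with probability at least $\eta^r$. Given this, $I\cap b\subseteq O_{i,b}$ holds for all its drawn blocks with probability at least $N^{-gr}$. Finally, $I$ contains at most half of the second group, so the drawn columns avoid $I$ with probability at least $2^{-r}$.

Thus $I$ misses each row with probability at least $Q^{-r}$, and it is a cover with probability at most $e^{-n}$. By a union bound, with probability tending to one,

$$\mathrm{OPT}>(g+1)(1-\eta)t\ge(g+1-\delta)(1+\eta)t.\tag{4}$$

*Expansion.* We claim that, with probability tending to one, any $j\le W$ rows together draw at least $(1-\eta)jr$ distinct blocks and at least $(1-\eta)jr$ distinct columns of the second group.

Fix $j$ rows and expose their $jr$ draws of one kind in order. Each draw repeats an earlier value with conditional probability at most $jr/t\le\alpha$. So at least $\eta jr$ repetitions occur with probability at most $2^{jr}\alpha^{\eta jr}\le Q^{-3jr}$. The claim therefore fails with probability at most

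$$2\sum_{j\ge1}m^jQ^{-3jr}\le2\sum_{j\ge1}Q^{-jr}=o(1).$$

Fix a matrix that satisfies the claim and (4).

*The distributions.* Let $y$ consist of one uniformly random column from each block, chosen independently. Let $z$ be the set of values of $\eta t$ independent uniform draws from the second group. This defines $Y,Z,\mu,\nu$. By (4), every $x\in Y\times Z$ satisfies

$$\mathbb 1x\le(1+\eta)t<\mathrm{OPT}/(g+1-\delta).$$

Let $|J|=j\le W$. If $y\in U_J$, then in each block drawn by a row of $J$ the column of $y$ lies in a prescribed set of size at most $g$. If $z\in V_J$, then $z$ avoids all the columns drawn by $J$. Hence

$$\mu(U_J)\le(g/N)^{(1-\eta)rj},\qquad \nu(V_J)\le e^{-\eta(1-\eta)rj/N}\le t^{-2j}.\tag{5}$$

Moreover, $K\le m^{1/g-\delta}\le n\big((2/\eta)N^{1-\delta}\big)^r$. Since $\eta\le\delta/2$, the choice of $N$ gives, for large $t$,

$$K(g/N)^{(1-\eta)r}\le n\big((2g/\eta)N^{\eta-\delta}\big)^r\le ne^{-r}\le t^{-2}.\tag{6}$$

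As $2W\le t$, inequalities (5) and (6) imply (1) and (2) with $E=W\ln t$. By the choice of $r$ and $W$, we have $E\ge c_1n$ for a constant $0<c_1\le1$. Also $\ln|Z|\le n$, and $K$ is at most polynomial in $n$. So (3) holds with $C=1/c_1$ for large $t$, and Theorem 2 gives the statement. □

**Corollary 1** *Let $0<\kappa<1$ with $1/\kappa$ not an integer. Put $\rho=\lceil1/\kappa\rceil$ and fix $0<\gamma<\kappa-1/\rho$. Consider the instances with $n\le m^\gamma$ and $m$ sufficiently large, and let $K=\lfloor m^\kappa\rfloor$.*

*(a) On each of them, one lift-and-project cut from a disjunction with at most $K$ terms proves $\mathrm{OPT}/\rho$.*

*(b) For every $0<\delta<1$ there are infinitely many of them, with $m$ polynomial in $n$, on which every $K$-local tree proving $\mathrm{OPT}/(\rho-\delta)$ has $2^{\Omega(n)}$ nodes.*

**Proof** Part (a) is Theorem 1 with $g=\rho$. For (b), apply Theorem 3 with $g=\rho-1$ and with $\min\{\delta,\gamma,1/g-\kappa\}$ in place of $\delta$. A tree that proves a bound also proves every smaller bound. □

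**Corollary 2** *For every integer $g\ge1$ there are infinitely many instances, with $m$ polynomial in $n$, on which the following holds. Suppose that a branch-and-cut tree branches on two halfspaces covering $\{0,1\}^n$, and uses tableau cuts, Lovász–Schrijver cuts, and lift-and-project cuts from disjunctions with at most $2n^2$ terms. If it proves $\mathrm{OPT}/g$, then its total number of nodes and cuts is $2^{\Omega(n)}$.*

**Proof** By Section 2 the tree is $2n^2$-local, with one additional node for each cut. Apply Theorem 3 with $\delta=1/(4g)$. Then $m^{1/g-\delta}=m^{3\delta}\ge n^3\ge2n^2$. □

On the same instances, one lift-and-project cut from a disjunction with polynomially many terms proves $\mathrm{OPT}$, by Proposition 2.

## 6 Random instances

Let the entries of $A$ be independent, each equal to 1 with probability $q=q(n)\le1/2$. Put

$$\lambda=-\ln(1-q),\qquad\tau=\frac{\ln m}{\lambda},\qquad R=\frac n\tau,\qquad\varepsilon=\frac{16\ln\tau}{\ln m}+2R^{-1/4}.$$

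Estimates of the form $\mathrm{OPT}\approx\tau$ are classical, see Vercellis [24]. We include the version that we need.

**Theorem 4** *There are absolute constants $c,R_0>0$ with the following property. Fix $a\ge1$, and suppose that $n\le m\le n^a$ and $R\ge R_0$. With probability tending to one as $n\to\infty$, the following hold for all $2\le K\le m$, where $\kappa=\ln K/\ln m$.*

*(a) The LP bound is at most $4\tau/\ln m$, and $|\mathrm{OPT}-\tau|\le\varepsilon\tau$.*

*(b) One lift-and-project cut from a disjunction with $K$ terms proves $(\kappa-\varepsilon)\tau$.*

*(c) For every integer $s$ with $(\kappa+\varepsilon)\tau\le s<\mathrm{OPT}$, the least number $S$ of nodes in a $K$-local tree proving $s+1$ satisfies*

$$R^{\,c(s-\kappa\tau)}\le S\le R^{\,5(s-\kappa\tau)}.$$

For the proof, put

$$\theta=\frac{\ln\tau}{\lambda},\qquad\eta=R^{-1/4},\qquad W=\left\lceil\frac{\ln R}{4\lambda}\right\rceil,$$

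so that $\varepsilon\tau=16\theta+2\eta\tau$. We have $q\le\lambda\le\min\{2q,\ln2\}$, and hence $\tau$ and $\theta$ tend to infinity. Also $\theta\le\tau$, and $W\le\tau/4+1\le\tau/2$ for large $n$. Divide the columns into two groups of size at least $n/3$ each.

**Lemma 4** *Under the assumptions of Theorem 4, with $R_0$ large enough, the following hold with probability tending to one.*

*(i) Every row has ones in at least a fraction $q/2$ of each group.*

*(ii) For any $W$ rows, at most a fraction $(1+\eta)e^{-\lambda W}$ of the columns in each group are zero in all these rows.*

*(iii) $\mathrm{OPT}\le\lceil\tau+\theta\rceil$.*

*(iv) Let $I$ be a set of at most $2\tau$ columns that misses at least $k\ge1$ rows, and let $J$ consist of the first $k$ of these rows. Then $\mathrm{OPT}(J)>(\ln k)/\lambda-4\theta$.*

**Proof** Since $qn\ge(R/2)\ln m$, statement (i) fails with probability at most $2me^{-qn/24}\le2m^{1-R/48}$.

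In (ii), $e^{-\lambda W}\ge\eta/2$, so the expected number of such columns in a group is at least $n\eta/6$. For one group and one set of rows, the failure probability is at most $\exp(-n\eta^3/18)=\exp(-\tau R^{1/4}/18)$. The number of row sets is at most $m^W\le\exp\big(\tau(1+\tfrac14\ln R)\big)$. For large $R_0$, the total is at most $2e^{-\tau}$.

For (iii), the expected number of rows missed by the first $\lceil\tau+\theta\rceil$ columns is at most $1/\tau$.

For (iv), fix $k$, $I$, and a set $I'$ of at most $(\ln k)/\lambda-4\theta$ columns. We may assume that $I'$ is disjoint from $I$, since the columns of $I$ are zero on $J$. Condition on the columns of $I$. Then $I'$ misses each row of $J$ independently with probability at least $\tau^4/k$, so it covers $J$ with probability at most $e^{-\tau^4}$. There are at most $m(n+1)^{3\tau}\le e^{4\tau^2}$ choices of $k$, $I$ and $I'$. □

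**Proof of Theorem 4** Assume (i)–(iv). By (i), the vector with all entries $2/(qn)$ lies in $P$, and its value is $2/q\le4\tau/\ln m$. The bounds on $\mathrm{OPT}$ follow from (iii), and from (iv) with $I=\emptyset$ and $k=m$. This proves (a). Since

$$\frac{\ln(K-1)}{\lambda}-4\theta\ge\kappa\tau-5\theta,\tag{7}$$

part (b) follows from Proposition 2 and (iv) with $I=\emptyset$ and $k=K-1$.

For (c), put $\Delta=s-\kappa\tau$. By (iii) and the assumption on $s$,

$$\Delta\le s\le2\tau,\qquad\Delta\ge16\theta,\qquad\Delta\ge2\eta\tau,\qquad en/\Delta\le R^2.\tag{8}$$

*Upper bound.* Let $u=\min\{s+1,\lceil\Delta+5\theta\rceil\}$, so that $u\le2\Delta$. Branch on $x_1,x_2,\dots$ in order, and stop when $u$ variables are fixed at one or all variables are fixed. At a leaf with fewer than $u$ ones, $P_v$ is empty because $s<\mathrm{OPT}$.

At any other leaf, let $I$ be the set of variables fixed at one, and use the premise $\sum_{j\in I}x_j\ge u$. This suffices if $u=s+1$. Otherwise, add as premises the first $K-1$ rows missed by $I$. A 0/1 point of value at most $s$ that contains $I$ has at most $s-u\le\kappa\tau-5\theta$ further ones. By (iv) and (7), it violates one of these rows. If $I$ misses fewer than $K-1$ rows, take all of them and use $s<\mathrm{OPT}$.

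By (8), the number of nodes is at most $2\sum_{j\le2\Delta}\binom nj\le2R^{4\Delta}\le R^{5\Delta}$.

*Lower bound.* Let $s_2=\lfloor\Delta/2\rfloor$ and $s_1=s-s_2$. Let $y$ and $z$ be the sets of values of $s_1$ and $s_2$ independent uniform draws from the first and the second group, respectively. Then $\mathbb 1x\le s$ on $Y\times Z$.

By (i) and $s_2>4\theta$,

$$W\nu(V_i)\le(\tau/2)e^{-\lambda s_2/4}<1/2,$$

which is (1). For $|J|=W$, statement (ii) and $2W\le\tau$ give

$$(2KW)^W\mu(U_J)\le\exp\big(\eta s-\lambda W(s_1-\kappa\tau-\theta)\big),$$

$$W^W\nu(V_J)\le\exp\big(\eta s-\lambda W(s_2-\theta)\big).$$

By (8), both $s_1-\kappa\tau-\theta$ and $s_2-\theta$ are at least $\Delta/4$, and $\eta s\le\Delta$. Moreover $\lambda W\ge\frac14\ln R$. So both expressions are at most $\exp(\Delta-\frac1{16}\Delta\ln R)$. For large $R_0$, this gives (2) with $E=\frac1{20}\Delta\ln R$.

It remains to check (3). By (8), $\ln|Z|\le2\Delta\ln R=40E$. We also have $E\ge\frac45\theta\ln R$. If $R\ge\sqrt n$, this is at least $\frac25\theta\ln n$. If $R<\sqrt n$, then $\tau>\sqrt n$ and $\theta=\tau\ln\tau/\ln m\ge\sqrt n/(2a)$. In both cases $E/\ln n\to\infty$, whereas $\ln(6Kn)=O(\ln n)$. Theorem 2 applies with $C=40$ and gives the lower bound. □

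**Corollary 3** *Fix $a\ge1$ and $\delta>0$, and let $A$ be a uniformly random 0/1 matrix with $n\le m\le n^a$. With probability tending to one, $\mathrm{OPT}=(1+o(1))\log_2m$ and the following hold.*

*(a) Let $2\le K\le m^{1-\delta}$ and $\kappa=\ln K/\ln m$. One lift-and-project cut with $K$ terms proves $(\kappa-o(1))\mathrm{OPT}$, while the smallest $K$-local tree proving $(\kappa+\delta)\mathrm{OPT}$ has $n^{\Theta(\log n)}$ nodes.*

*(b) A 2-local tree of polynomial size proves only a bound of $O(\log\log n)$.*

*(c) If $m\ge n(\log_2n)^{33}$, then every $n$-local tree proving $\mathrm{OPT}$ has $n^{\Omega(\log\log n)}$ nodes.*

**Proof** For $q=1/2$ we have $\tau=\log_2m$, $\kappa\tau=\log_2K$, $R=n^{1-o(1)}$ and $\varepsilon\tau=16\log_2\log_2n+O(1)$. Apply Theorem 4 with $s=\lceil(\kappa+\delta)\mathrm{OPT}\rceil-1$ for (a), with $s=\lceil1+\varepsilon\tau\rceil$ for (b), and with $s=\mathrm{OPT}-1$ for (c). In the last case the assumption on $s$ holds because $\log_2(m/n)\ge2\varepsilon\tau+1$. □

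## 7 Final remarks

The loss observed in [18] comes from restricting a cut to the constraints of one basis. For disjunctions with many terms, we have shown that strengthening, recursion and branching can need exponentially many steps to make up for this restriction. In the ranges of Corollary 1 and Corollary 3(a), the number of premises per step determines the ratio that a small tree can guarantee.

Theorem 1 asserts only that a cut exists. Computing it involves covering problems with $K-1$ rows, and we do not claim an efficient algorithm. The lower bounds apply to trees in the original variables, so they do not cover new variables kept from step to step, or arguments by symmetry and dominance.

Two cases remain open. At a jump $\kappa=1/g$ with $g\ge2$, our results only place the ratio between $g$ and $g+1$. For tableau cuts, Corollary 3 needs $m/n$ to grow polylogarithmically, and we do not know whether a superpolynomial lower bound holds when $m=O(n)$.
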